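# Fixed-Time Distributed Algorithms for Nonsmooth Convex Resource Allocation on Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed resource allocation with nonsmooth costs, heterogeneous convex sets and a coupling equality constraint. Nian, Li and Liu proved asymptotic convergence for strongly convex costs on weight-balanced digraphs. We remove both hypotheses and obtain exact convergence in fixed time. An autonomous continuous-time algorithm is designed which, on any strongly connected digraph, reaches an optimal allocation of every convex problem that has a Karush–Kuhn–Tucker (KKT) pair. The bound on its settling time is independent of the initial state, the costs, the constraint sets and the resources. No smoothness or growth condition is imposed, and no gain becomes singular at a deadline. The analysis combines an exact average tracker for digraphs with the finite length of convex gradient curves. For strongly convex costs, a second design gives a much smaller bound. Two analytical examples illustrate the results.

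## I. Introduction

Resource allocation over a network arises in power dispatch, wireless communication and transportation. The agents must divide a given resource at the least total cost, while each knows only its own data and communicates only with its neighbors.

Many continuous-time algorithms are available for this problem. In [2], projected primal-dual dynamics are designed for smooth costs on undirected graphs. In [3], nonsmooth costs and weight-balanced digraphs are treated. Our starting point is the work of Nian, Li and Liu [1]. Their Theorem 1 gives asymptotic convergence for nonsmooth, strongly convex costs with convex local constraints, under Slater's condition, on strongly connected weight-balanced digraphs. Their Theorem 2 gives an exponential rate when the gradients are Lipschitz and the local constraints are absent. Unbalanced digraphs are handled in [4]–[6]. In discrete time, sublinear rates on time-varying digraphs are obtained in [7] for convex costs and in [8] for nonsmooth strongly convex costs. All these guarantees concern the limit of infinite time.

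When an allocation is needed by a deadline, finite-time convergence is preferable. In [9] and [10], fixed-time algorithms are given for undirected and directed networks, respectively. In [11], a specified settling time is achieved with sampled data. On unbalanced digraphs, prescribed-time convergence is studied by time-base generators in [12] and by a zero-gradient-sum approach in [13]. To our knowledge, the existing exact results need regularity of the costs, typically smoothness together with strong convexity, or use gains or sampling rates that diverge at the deadline. The standard centralized flows [14], [15] are likewise analyzed under curvature or Polyak–Łojasiewicz conditions. The assumptions of [1] imply no such condition for the dual problem (see Example 2).

This leads us to ask whether the general nonsmooth constrained problem can be solved exactly in fixed time. Our contributions are as follows.

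1. We give an autonomous algorithm that reaches an exact optimum in a time bounded independently of the initial state and of the costs, sets and resources (Theorem 1). Only convexity, a KKT pair and strong connectivity are assumed. A variant with uniformly bounded velocities converges in finite time.
2. For strongly convex costs, which include those of both theorems of [1], we obtain a much smaller bound (Theorem 2). The algorithm of [1] cannot have this property in general. For unconstrained quadratic costs its trajectories are analytic in time, so a nonoptimal allocation never settles at the optimum in finite time.
3. We construct a sliding-mode tracker that computes the exact average of time-varying signals on any strongly connected digraph, with two states per scalar signal (Lemmas 5 and 6). The closest exact trackers that we know, [19] and [20], are for undirected graphs.

Several ingredients are known. The finite length of convex gradient curves is due to Manselli and Pucci [16]; see also [17], and [18] for its use with a normalized flow. Writing optimality as primal-dual feasibility is classical (see, e.g., [21]). We correct imbalance by a ratio, as in push-sum [22], and use superlinear feedback at large states, as in fixed-time stabilization [23].

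Section II collects the preliminaries and states the problem. Section III presents the algorithms and their analysis. Section IV gives examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ is the $\ell_1$ norm or its induced matrix norm. For $w=\mathrm{col}(w_1,\dots,w_N)$, we write $\bar w=\frac1N\sum_iw_i$. The all-ones vector is $1_N$. Differential equations and inequalities are understood for almost every time.

## II. Preliminaries and Formulation

### A. Graph Theory

Let $\mathcal G$ be a digraph on $N\ge2$ agents with weights $a_{ij}\ge0$ and $a_{ii}=0$. Agent $i$ receives from agent $j$ when $a_{ij}>0$. Let $\Delta_i=\sum_ja_{ji}$ be the out-degree and $\Delta=\max_i\Delta_i$. We use the Laplacian $L$ given by
$$
(Ly)_i=\Delta_iy_i-\sum_ja_{ij}y_j,\qquad (L^Th)_j=\sum_ia_{ij}(h_j-h_i). \tag{1}
$$
It satisfies $1_N^TL=0$ and $\|L\|_1=2\Delta$. For $k>0$, the matrix $I+kL$ is a nonsingular M-matrix with unit column sums. Its inverse is therefore nonnegative with unit column sums, and $\|(I+kL)^{-1}\|_1=1$.

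If $\mathcal G$ is strongly connected, $\ker L^T$ is spanned by $1_N$, and $\ker L$ is spanned by a positive vector $\pi$, which we normalize by $\sum_i\pi_i=N$. By compactness,
$$
\delta:=\min\{\|L^Th\|_1:\ \max_ih_i=1,\ \min_ih_i=-1\}>0. \tag{2}
$$
For a weight-balanced digraph, $\pi=1_N$ and $\delta\ge2\hat\lambda_2$, where $\hat\lambda_2$ is the second smallest eigenvalue of $(L+L^T)/2$. Indeed, each $h$ in (2) satisfies $\|L^Th\|_1\ge h^TLh\ge\hat\lambda_2\|h-\bar h1_N\|^2\ge2\hat\lambda_2$.

### B. Convex Analysis and Projection

We use the following standard facts (see [24], [25]). For a proper closed convex function $F$ with conjugate $F^*$,
$$
F(x)+F^*(\mu)\ge\mu^Tx,\quad\text{with equality if and only if }\mu\in\partial F(x). \tag{3}
$$
If $F$ is $\omega$-strongly convex, then $\nabla F^*(\mu)=\arg\min_x\{F(x)-\mu^Tx\}$ is everywhere defined and $1/\omega$-Lipschitz. For a nonempty closed convex set $C$ with projection $P_C$, the convex function $\frac12\mathrm{dist}(\cdot,C)^2$ has the 1-Lipschitz gradient $I-P_C$.

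The next lemma is known [16], [17]. We include a proof, following the width argument of those papers, to have an explicit constant. Put
$$
\Lambda_1=1,\qquad \Lambda_D=(1+4\sqrt{D+1})^{D+1}\quad(D\ge2).
$$

**Lemma 1.** *Let $\Psi:\mathbb R^D\to\mathbb R$ be convex with a 1-Lipschitz gradient, and let $\dot\gamma=-\nabla\Psi(\gamma)$ on $[a,b]$. Then $\gamma$ has length at most $\Lambda_D\|\gamma(a)-\gamma(b)\|$. If $\Psi$ is $\alpha$-strongly convex, $\Lambda_D$ may be replaced by $1/\alpha$.*

*Proof:* For $D=1$ the curve is monotone. In general, for $t\le t''$, convexity gives
$$
\tfrac{d}{dt}\tfrac12\|\gamma(t)-\gamma(t'')\|^2\le\Psi(\gamma(t''))-\Psi(\gamma(t))\le0.
$$
Hence $\|\gamma(t')-\gamma(t'')\|\le\|\gamma(t)-\gamma(t'')\|$ for $t\le t'\le t''$. Squaring and expanding yields
$$
2(\gamma(t')-\gamma(t))^T(\gamma(t'')-\gamma(t))\ge\|\gamma(t')-\gamma(t)\|^2. \tag{4}
$$

Fix $t$ such that $\gamma$ is not constant on $[t,b]$. By (4), the unit vectors pointing from $\gamma(t)$ to later points have pairwise nonnegative inner products. By Carathéodory's theorem, every point of their convex hull has norm at least $2\epsilon:=1/\sqrt{D+1}$. Normalizing the minimum-norm point of the closed hull gives a unit vector whose inner product with each of them is at least $2\epsilon$.

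Let $\mathcal M$ be a fixed $\epsilon$-net of the unit sphere with $|\mathcal M|\le(1+2/\epsilon)^D$. Then some $\nu\in\mathcal M$ satisfies
$$
\nu^T(\gamma(t'')-\gamma(t))\ge\epsilon\|\gamma(t'')-\gamma(t)\|\ge\tfrac\epsilon2\|\gamma(t')-\gamma(t)\|
$$
for all $t\le t'\le t''$, where the last step uses (4).

For each $\nu\in\mathcal M$, the function $\psi_\nu(t)=\min_{t''\in[t,b]}\nu^T\gamma(t'')$ is nondecreasing, with total increase at most $\|\gamma(a)-\gamma(b)\|$. By the last display, $\sum_\nu\psi_\nu$ increases by at least $\frac\epsilon2\|\gamma(t')-\gamma(t)\|$ on $[t,t']$. Summing over partitions bounds the length by $\frac2\epsilon|\mathcal M|\,\|\gamma(a)-\gamma(b)\|$, which proves the first claim.

Strong convexity gives $\frac d{dt}\|\nabla\Psi(\gamma)\|\le-\alpha\|\dot\gamma\|$. Integrating and using the Lipschitz property of $\nabla\Psi$ proves the second claim. $\square$

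### C. Differential Inclusions and Nonsmooth Analysis

A solution of $\dot z\in\mathcal F(z)$ is a locally absolutely continuous function that satisfies the inclusion almost everywhere.

**Lemma 2** (see [26]). *Let $\mathcal F$ be upper semicontinuous on an open set, with nonempty compact convex values. From every initial point there is a solution, and every solution extends to a maximal interval $[0,t_{\max})$. A maximal solution that stays in a compact subset of the domain has $t_{\max}=\infty$.*

Let $\mathrm{Sgn}(a)=\{a/|a|\}$ for $a\ne0$ and $\mathrm{Sgn}(0)=[-1,1]$. It acts on vectors entrywise. An absolutely continuous scalar function has zero derivative almost everywhere on its zero set. Thus, for an absolutely continuous vector function $q$ and almost every $t$,
$$
\tfrac d{dt}\|q\|_1=h^T\dot q\quad\text{for every }h\in\mathrm{Sgn}(q(t)). \tag{5}
$$

### D. Problem Formulation

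Agent $i$ privately holds a cost $f_i$, a closed convex set $\Omega_i\subset\mathbb R^n$ and a resource $d_i\in\mathbb R^n$. The problem is
$$
\min_x\ \sum_{i=1}^Nf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nd_i,\quad x_i\in\Omega_i. \tag{6}
$$
Let $F_i$ equal $f_i$ on $\Omega_i$ and $+\infty$ elsewhere. A *KKT pair* is a pair $(x,\mu)\in\mathbb R^{Nn}\times\mathbb R^n$ such that
$$
\mu\in\partial F_i(x_i)\ \text{ for all }i,\qquad\sum_ix_i=\sum_id_i. \tag{7}
$$
Summing the subgradient inequalities shows that such an $x$ is optimal.

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** Each $F_i$ is proper, closed and convex, and a KKT pair exists.

**Remark 1.** For finite convex $f_i$, Assumption 2 holds if (6) has an optimum and a feasible point in the relative interiors of the $\Omega_i$ [24, Section 28]. It therefore follows from the assumptions of [1]. If the optimal set is bounded and that feasible point lies in the interiors of the $\Omega_i$, the set of KKT pairs is bounded. This is because the multipliers form the subdifferential of the optimal value function at an interior point of its domain [24, Theorem 23.4].

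## III. Main Results

Section III-A reduces (6) to a smooth convex minimization and gives the dynamics. Section III-B proves convergence.

### A. Distributed Algorithm Design

Let $E$ be an $m\times m$ diagonal matrix with entries in $\{0,1\}$, and define the subspace
$$
S=\Big\{w\in\mathbb R^{Nm}:\ Ew_1=\dots=Ew_N,\ \ \sum_i(I-E)w_i=0\Big\}.
$$
The orthogonal projection $P$ onto $S$ is
$$
(Pw)_i=Q(w_i,\bar w),\qquad Q(a,b)=Eb+(I-E)(a-b).
$$
Since $2E-I$ is orthogonal, $\|Q(a,b)\|\le\|a\|+\|b\|$.

Given convex functions $\phi_i:\mathbb R^m\to\mathbb R$ with 1-Lipschitz gradients, set $\phi(w)=\sum_i\phi_i(w_i)$ and
$$
\Psi(w)=\phi(Pw)+\tfrac12\|w-Pw\|^2,\qquad\nabla\Psi(w)=P\nabla\phi(Pw)+w-Pw. \tag{8}
$$
The function $\Psi$ is convex. Its gradient is 1-Lipschitz, because its two parts act on orthogonal subspaces. Let $W^*=\arg\min\Psi$. We use two choices of $\phi_i$. In each, the allocation $x_i$ is computed from a local signal $v_i$ defined below.

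*Design I (convex costs).* Let $m=2n+1$ and write $w_i=(\xi_i,\mu_i,\tau_i)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. Let $E$ select the block $\mu_i$. Define
$$
C_i=\{(\xi,\mu,\tau):F_i(d_i+\xi)+F_i^*(\mu)-\mu^Td_i\le\tau\},\qquad\phi_i=\tfrac12\mathrm{dist}(\cdot,C_i)^2.
$$
The set $C_i$ is nonempty, closed and convex. The allocation $x_i$ is $d_i$ plus the first block of $P_{C_i}(v_i)$.

*Design II ($\omega$-strongly convex costs).* Let $m=n$, $E=I$, and
$$
\phi_i(\mu)=\omega\big(F_i^*(\mu)-\mu^Td_i\big),\qquad x_i=\nabla F_i^*(v_i).
$$

In both designs, $x_i\in\Omega_i$ for every value of $v_i$.

The agents share one number
$$
B\ge\max\{12,\ N,\ 2n+1,\ \Delta,\ 1/\delta,\ 1/\min\nolimits_i\pi_i\}. \tag{9}
$$
Agent $i$ has the state $z_i=(w_i,y_i,\eta_i)$, where $y_i=(y_i^0,y_i^1,y_i^2,y_i^3)$ and $\eta_i$ lie in $\mathbb R\times\mathbb R^m\times\mathbb R^m\times\mathbb R$. With a gain $c_i\ge1$, it computes in turn
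$$
\begin{aligned}
\hat y_i^l&=y_i^l/\max\{y_i^0,1/B\},\quad l=1,2,3,\\
v_i&=Q(w_i,\hat y_i^1),\qquad p_i=\nabla\phi_i(v_i),\\
g_i&=Q(p_i,\hat y_i^2)+w_i-v_i,\\
r_i&=(1,\ w_i,\ p_i,\ \|g_i\|/c_i).
\end{aligned} \tag{10}
$$
The algorithm is
$$
\begin{cases}
\dot w_i\in-\dfrac{g_i}{\max\{B\hat y_i^3,\ \|g_i\|/c_i\}}\\[3mm]
\dot y_i\in k_1c_i\,\mathrm{Sgn}\big(r_i+\eta_i-y_i-k_3(Ly)_i\big)\\[1mm]
\dot\eta_i=-(Lu)_i,\qquad u_i\in k_2c_i\,\mathrm{Sgn}\big((Ly)_i\big),
\end{cases} \tag{11}
$$
where
$$
k_1=B^7,\qquad k_2=B^4,\qquad k_3=B^3.
$$
When the denominator in (11) vanishes, the quotient means the closed ball of radius $c_i$ about the origin. Thus $\|\dot w_i\|\le c_i$ always. As in [1], the initial state is required throughout to satisfy $\sum_i\eta_i(0)=0$. This sum is conserved.

To specify the gains, let
$$
\sigma_i=\max\{B^5,\|z_i\|,\|\nabla\phi_i(0)\|\},\qquad\beta=1-\frac1{4B}.
$$
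The *constant gains* are $c_i\equiv1$. The *variable gains* are $c_i=s_i^2$, where $s_i(0)\ge1$ and
$$
\dot s_i\in B^{13}\max\{s_i,b_i\}^2\,\mathrm{Sgn}(b_i-s_i),\qquad b_i=\max\Big\{\sigma_i,\ \beta\max_{j:a_{ij}>0}s_j\Big\}. \tag{12}
$$
Since $s_i$ increases whenever $s_i<B^5$, we have $s_i\ge1$ at all times. All quantities in (10) are locally Lipschitz functions of the state. With either choice of gains, the right-hand side satisfies the hypotheses of Lemma 2, on the domain $s_i>0$ in the case of (12).

**Remark 2.** Each agent stores $O(n)$ numbers and sends $y_i$, $u_i$ and, if present, $s_i$. No leader, identifier or global clock is needed. Agent $i$ uses its out-degree, which on a balanced digraph equals its in-degree. On such a digraph, $B=\max\{12,N,2n+1,\Delta,1/\hat\lambda_2\}$ is admissible.

**Remark 3.** Evaluating $\nabla\phi_i$ requires the solution of a local strongly convex program, as in proximal and dual methods. This is more local work than the subgradient and tangent-cone projection used in [1].

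### B. Convergence Analysis

We first relate $W^*$ to the optimal allocations.

**Lemma 3.** *Under Assumption 2, in either design, $W^*$ is nonempty, and $x$ is optimal for (6) whenever $v=Pw$ with $w\in W^*$. If the set of KKT pairs is bounded, so is $W^*$.*

*Proof:* 1) In Design I, $\Psi\ge0$, with equality exactly when $w\in S$ and $w_i\in C_i$ for all $i$. For such a $w$, all $\mu_i$ equal some $\mu$, and $\sum_i\xi_i=0$, $\sum_i\tau_i=0$. With $x_i=d_i+\xi_i$, summing the inequalities that define $C_i$ gives
$$
\sum_i\big[F_i(x_i)+F_i^*(\mu)-\mu^Tx_i\big]\le0.
$$
By (3), each term vanishes, so (7) holds. Conversely, a KKT pair gives the zero $w_i=(x_i-d_i,\ \mu,\ \mu^T(x_i-d_i))$ of $\Psi$. Every zero has this form, since (3) gives $\tau_i\ge\mu^T\xi_i$ and both sides sum to zero. For $w\in W^*$ and $v=Pw$, we have $P_{C_i}(v_i)=w_i$, which proves the claims.

2) In Design II, block $i$ of $\nabla\Psi(w)$ is
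$$
\frac\omega N\sum_j\big(\nabla F_j^*(\bar w)-d_j\big)+w_i-\bar w. \tag{13}
$$
These blocks all vanish exactly when $w_i=\bar w$ for every $i$ and $\sum_j\nabla F_j^*(\bar w)=\sum_jd_j$. This is (7) with $\mu=\bar w$ and $x_j=\nabla F_j^*(\mu)$. $\square$

From now on, Assumption 1 is in force, and we fix an arbitrary maximal solution on $[0,t_{\max})$. Write $c=\max_ic_i$ and $\sigma=\max_i\sigma_i$.

From (10) we obtain successively $\|\hat y_i^l\|\le B\sigma_i$, $\|v_i\|\le(B+1)\sigma_i$, $\|p_i\|\le(B+2)\sigma_i$, and
$$
\|g_i\|\le(3B+4)\sigma_i\le4B\sigma_i. \tag{14}
$$
In particular, every entry of $r_i$ has magnitude at most $4B\sigma_i$. The entries of $\dot y_i$ and $\dot\eta_i$ are bounded by $B^7c$ and $2\Delta Nk_2c\le2B^6c$, respectively. Since $\sqrt{2m+2}\le B/2$,
$$
\|\dot z_i\|\le(1+B^8/2+B^7)c\le B^8c,\qquad|\dot\sigma_i|\le B^8c. \tag{15}
$$

The next lemma shows that the gains become comparable across the network. Its first assertion will rule out escape to infinity before the optimum is reached.

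**Lemma 4.** *With either choice of gains,*
$$
\int_0^{t_{\max}}c\,dt=\infty. \tag{16}
$$
*With the variable gains, there is $t_0<t_{\max}$ with $t_0\le1$ such that, on $[t_0,t_{\max})$,*
$$
c=\sigma^2,\qquad c_i\ge c/2,\qquad s_i\ge\sigma_i,\qquad|\dot s_i|\le B^8c. \tag{17}
$$

*Proof:* For constant gains, (15) and Lemma 2 give $t_{\max}=\infty$, and (16) follows.

For variable gains, let $\ell(j,i)$ be the number of edges in a shortest directed path from $j$ to $i$, and put $s_i^*=\max_j\beta^{\ell(j,i)}\sigma_j$. Since $\beta^{N-1}\ge3/4$,
$$
s_i^*=\max\Big\{\sigma_i,\ \beta\max_{j:a_{ij}>0}s_j^*\Big\},\qquad\tfrac34\sigma\le s_i^*\le\sigma,\qquad|\dot s_i^*|\le B^8c. \tag{18}
$$
Let $V=\max_i|s_i-s_i^*|$ and $M=\sigma+V$. Then $c\le M^2$. Comparing (12) with (18) gives $|b_i-s_i^*|\le\beta V$.

Consider a time of differentiability at which $V>0$, and an index $i$ attaining the maximum. There are two cases.

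- If $s_i=s_i^*+V$, then $b_i<s_i$ and $s_i\ge3M/4$.
- If $s_i=s_i^*-V$, then $b_i>s_i$ and $V\le s_i^*\le\sigma$. Hence $M\le2\sigma$ and $b_i\ge(1-\beta)s_i^*\ge3M/(32B)\ge M/B^2$.

In both cases $s_i$ moves toward $s_i^*$ with speed at least $B^9M^2$. The nonnegative function $V-|s_i-s_i^*|$ vanishes at this time, so its derivative is zero. Therefore
$$
\dot V\le(B^8-B^9)M^2\le-M^2\le-\max\{c,(1+V)^2\}\quad\text{when }V>0. \tag{19}
$$
In particular, $V$ is nonincreasing.

Suppose the integral in (16) were finite. Then $t_{\max}<\infty$ because $c\ge1$. Moreover, $z$ would be bounded by (15), and so would $s$, since $1\le s_i\le\sigma+V(0)$. This contradicts Lemma 2.

By (16) and (19), $V$ vanishes at some $t_0<t_{\max}$, with $t_0\le\int_0^\infty(1+V)^{-2}dV=1$. From then on $s=s^*$, and (18) gives (17). $\square$

For constant gains, set $t_0=0$. We next analyze the last two equations of (11), one scalar coordinate at a time.

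**Lemma 5.** *Fix a coordinate, and let $y,\eta,r,u\in\mathbb R^N$ collect its values over the agents. Define*
$$
e=r+\eta-(I+k_3L)y,\qquad q=k_3Ly.
$$
*Suppose that $c_i\ge c/2$ and $|\dot r_i|\le Bc$ for all $i$ on an interval. Then the following statements hold there.*

1. *$\frac d{dt}\|e\|_1\le-c$ when $e\ne0$.*
2. *On any subinterval where $e\equiv0$, we have $\frac d{dt}\|q\|_1\le-c$ when $q\neq0$.*
3. *If $e=q=0$, then $y_i=\pi_i\bar r$ for all $i$.*

*Proof:* 1) We have $\dot e=\dot r-Lu-\dot y-k_3L\dot y$. Take $h_j=1$ if $\dot y_j\ge0$, and $h_j=-1$ otherwise. By (11), $h\in\mathrm{Sgn}(e)$. By (1), $\dot y_j(L^Th)_j\ge0$ for every $j$, so $h^TL\dot y\ge0$. If $e\ne0$, then also $h^T\dot y=\|\dot y\|_1\ge k_1c/2$. Hence (5) gives
$$
\tfrac d{dt}\|e\|_1\le\|\dot r\|_1+\|Lu\|_1-\tfrac12k_1c\le\big(B^2+2B^6-\tfrac12B^7\big)c\le-c.
$$

2) Let $R=(I+k_3L)^{-1}$, so that $k_3RL=k_3LR=I-R$. When $e\equiv0$, we have $y=R(r+\eta)$ and $q=(I-R)(r+\eta)$. Thus
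$$
\dot q=(I-R)(\dot r+u/k_3)-Lu. \tag{20}
$$
Since $\|R\|_1=1$, the first term has $\ell_1$ norm at most $2(B^2c+B^2c)=4B^2c$.

Let $q\ne0$ and $Z=\{j:q_j=0\}$. Put $h_j=q_j/|q_j|$ for $j\notin Z$. Choose the remaining entries in $[-1,1]$ so that
$$
h_j=\frac1{\Delta_j}\sum_ia_{ij}h_i,\qquad j\in Z.
$$
This is possible by Brouwer's theorem, since the right-hand side maps $[-1,1]^Z$ into itself. Then $h\in\mathrm{Sgn}(q)$, and $(L^Th)_j=0$ on $Z$.

Because $1_N^Tq=0$, the vector $h$ takes both values $1$ and $-1$. For $j\notin Z$, we have $u_j=k_2c_jh_j$ and, by (1), $h_j(L^Th)_j=|(L^Th)_j|$. Consequently,
$$
h^TLu=\sum_{j\notin Z}k_2c_j|(L^Th)_j|\ge\tfrac12k_2c\,\|L^Th\|_1\ge\tfrac12k_2c\,\delta\ge\tfrac12B^3c.
$$
By (5) and (20), $\frac d{dt}\|q\|_1\le(4B^2-B^3/2)c\le-c$.

3) The equality $q=0$ makes $y$ a multiple of $\pi$. The equalities $e=0$ and $1_N^T\eta=0$ give $1_N^Ty=N\bar r$. $\square$

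The inputs $r_i$ depend on the outputs of the tracker. This dependence is triangular, so Lemma 5 can be applied to the four blocks in order.

**Lemma 6.** *There is $t_1\in[t_0,t_{\max})$ such that, on $[t_1,t_{\max})$,*
$$
v=Pw,\qquad g=\nabla\Psi(w),\qquad\hat y_i^3=\rho:=\frac1N\sum_j\frac{\|g_j\|}{c_j}, \tag{21}
$$
*and $y_i=\pi_i\bar r$, $\eta_i=y_i-r_i$. With the variable gains, $t_1\le1+16B$. With the constant gains, $t_1\le B^{O(1)}\sigma(0)$, where the exponent is an absolute constant.*

*Proof:* Suppose that, from some time not earlier than $t_0$, all coordinates of one block satisfy $|\dot r_i|\le Bc$. By Lemma 5 and (16), their errors $e$ vanish before $t_{\max}$ and remain zero. The same then happens to their errors $q$. After these two phases, the block satisfies $y_i=\pi_i\bar r$ and $\eta_i=y_i-r_i$ permanently, and we call it *exact*. We verify the rate bound for each block, assuming that the earlier blocks are exact.

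*Block 0.* The input is constant. Once this block is exact, $y_i^0=\pi_i\ge1/B$. Thus, for each later block $l$ that is exact, $\hat y_i^l$ equals the average of its inputs.

*Block 1.* The input satisfies $\|\dot w_i\|\le c$. Once this block is exact, $v=Pw$.

*Block 2.* Now $p=\nabla\phi(Pw)$, so $\|\dot p\|\le\|\dot w\|\le\sqrt Nc$. Once this block is exact, $g=\nabla\Psi(w)$ by (8).

*Block 3.* Now $\|\dot g\|\le\sqrt Nc$, which suffices for constant gains. For variable gains, (14), (17) and $c\ge B^{10}$ give
$$
\Big|\frac d{dt}\frac{\|g_i\|}{s_i^2}\Big|\le\frac{\|\dot g_i\|}{s_i^2}+\frac{2\|g_i\||\dot s_i|}{s_i^3}\le(\sqrt N+8B^9)\frac c{c_i}\le18B^9\le Bc.
$$

All blocks are therefore exact after eight phases, which proves (21).

It remains to bound the duration of a phase. In each coordinate,
$$
\|q\|_1\le2B^5\sigma,\qquad\|e\|_1\le B(4B+2)\sigma+2B^5\sigma.
$$
So the decreasing quantity $V$, equal to $\|e\|_1$ or $\|q\|_1$, always satisfies $V\le B^6\sigma$.

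With the variable gains, $\dot V\le-\sigma^2\le-\max\{B^5,V/B^6\}^2$ while $V>0$. Each phase then lasts at most
$$
\int_0^\infty\frac{dV}{\max\{B^5,V/B^6\}^2}=2B,
$$
and $t_1\le1+16B$.

With the constant gains, a phase starting at time $t$ lasts at most $B^6\sigma(t)$. By (15), $\sigma$ grows by a factor of at most $1+B^{14}$ during it. Applying this eight times gives the stated bound. $\square$

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Use Design I, and put $\Lambda=\Lambda_{N(2n+1)}$. Along every maximal solution of (11) with $\sum_i\eta_i(0)=0$, we have $x_i(t)\in\Omega_i$ at all times, and there is $T<t_{\max}$ such that $x(t)$ is an exact optimum of (6) for every $t\in[T,t_{\max})$. Moreover:*

1. *With the variable gains (12),*
$$
T\le17B+\Lambda \tag{22}
$$
*for all initial states and all $f_i$, $\Omega_i$ and $d_i$. If the set of KKT pairs is bounded, the solution is bounded and $t_{\max}=\infty$.*
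2. *With the constant gains, $t_{\max}=\infty$, $\|\dot z_i\|\le B^8$, and*
$$
T\le B^{O(1)}\Lambda\big(\sigma(0)+\mathrm{dist}(w(0),W^*)\big).
$$

*Proof:* Local feasibility holds by construction. Let $t\ge t_1$. By (21) and $B\ge N$, we have $B\rho\ge\|g_i\|/c_i$ for every $i$, so all agents use the same denominator in (11). Also, $c_j\ge c/2$ gives $\rho\le2\|g\|/c$. Whenever $w\notin W^*$, it follows that $\rho>0$ and
$$
\dot w=-\frac{\nabla\Psi(w)}{B\rho},\qquad\|\dot w\|\ge\frac c{2B}. \tag{23}
$$
When $w\in W^*$, the gradient of $\Psi$ vanishes. Hence $\Psi(w(t))$ is nonincreasing on $[t_1,t_{\max})$, and $w$ cannot leave $W^*$ on this interval.

Let $T$ be the first time in $[t_1,t_{\max})$ at which $w\in W^*$, with $T=t_{\max}$ if there is none. On $[t_1,T)$, the function $\rho$ is positive and continuous, so $w$ is a reparametrized gradient curve of $\Psi$. Lemma 1 gives
$$
\int_a^b\|\dot w\|\,dt\le\Lambda\|w(a)-w(b)\|,\qquad t_1\le a\le b<T. \tag{24}
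$$
By convexity and (23), the distance from $w$ to each point of $W^*$ is nonincreasing on $[t_1,T)$. Thus $\|w(a)-w(b)\|\le2\,\mathrm{dist}(w(t_1),W^*)$, and
$$
\int_{t_1}^Tc\,dt\le4B\Lambda\,\mathrm{dist}(w(t_1),W^*)<\infty. \tag{25}
$$
Comparing with (16) shows that $T<t_{\max}$. By Lemma 3 and (21), $x(t)$ is optimal on $[T,t_{\max})$.

1) Apply (24) between any two times at which $\|w\|\le\varrho$. This shows that the length traveled inside that ball during $[t_1,T)$ is at most $2\Lambda\varrho$.

Take $\varrho_k=2^kB^6$. In the ball $\|w\|\le\varrho_0$, we use $c=\sigma^2\ge B^{10}$. In the shell $\varrho_{k-1}<\|w\|\le\varrho_k$, we have $\sigma\ge\|w\|/B$, and hence $c\ge4^{k-1}B^{10}$. Dividing each length by the speed bound in (23) yields
$$
T-t_1\le4B\Lambda\Big(\frac{B^6}{B^{10}}+\sum_{k\ge1}\frac{2^kB^6}{4^{k-1}B^{10}}\Big)=\frac{20\Lambda}{B^3}\le\Lambda.
$$
Together with $t_1\le1+16B\le17B$, this proves (22).

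If the KKT pairs form a bounded set, $W^*$ is bounded by Lemma 3. After time $T$, the signals $r_i=(1,w_i,\nabla\phi_i((Pw)_i),0)$ are then bounded. Lemma 6 bounds $y$ and $\eta$, and (17) bounds $s$. Lemma 2 gives $t_{\max}=\infty$.

2) The first two claims follow from (15) and Lemma 2. For the last, combine (25) and $c=1$ with Lemma 6 and the inequality $\mathrm{dist}(w(t_1),W^*)\le\mathrm{dist}(w(0),W^*)+\sqrt N\,t_1$. $\square$

For strongly convex costs, $\Lambda$ can be made independent of the number of agents.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let every $F_i$ be $\omega$-strongly convex, and use Design II. Then all conclusions of Theorem 1 hold with*
$$
\Lambda=1+\Lambda_n,
$$
*and $x(t)$ equals the unique optimum from time $T$ on. In particular, for a scalar resource the variable gains give $T\le17B+2$. If $\Omega_i=\mathbb R^n$ and $\nabla f_i$ is $\theta$-Lipschitz for every $i$, one may also take $\Lambda=1+\theta/\omega$, in every dimension.*

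*Proof:* Lemmas 3–6 apply to both designs, and the proof of Theorem 1 uses $\Lambda$ only through (24). It therefore suffices to verify (24) with the new constants.

By (13), a gradient curve of $\Psi$ splits into two parts. The average $\bar w$ follows a gradient curve of $\bar\phi=\frac1N\sum_i\phi_i$ in $\mathbb R^n$. The remainder $w-Pw$ moves monotonically along a ray toward the origin. By Lemma 1, the length of $w$ on $[a,b]$ is at most
$$
\Lambda_n\|P(w(a)-w(b))\|+\|(I-P)(w(a)-w(b))\|\le(1+\Lambda_n)\|w(a)-w(b)\|.
$$
In the smooth unconstrained case, each $F_i^*$ is $1/\theta$-strongly convex [25]. Then $\bar\phi$ is $\omega/\theta$-strongly convex, and the second part of Lemma 1 replaces $\Lambda_n$ by $\theta/\omega$. $\square$

**Remark 4.** Multiplying the whole vector field by a constant $k>0$ divides the settling time by $k$. Any deadline can therefore be met without knowing the initial state or the solution. Since the dynamics are autonomous and conserve $\sum_i\eta_i$, the same deadline applies again after any change of costs, sets or resources that preserves the hypotheses.

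**Remark 5.** The state reached at time $T$ is an equilibrium, so the solution can always be continued as a constant. If the KKT pair is not unique, other continuations may move within $W^*$, with $x(t)$ optimal throughout. Boundedness of the KKT set is used only to prevent these continuations from escaping to infinity.

**Remark 6.** The powers of $B$ are conservative. The constant $\Lambda$ grows superexponentially with $Nn$ in Theorem 1, and with $n$ in the general case of Theorem 2. The theorems concern the ideal continuous-time system and make no claim about the iteration count of a discretization.

## IV. Examples

The following examples are analytical.

**Example 1:** Consider the dispatch problem of [1, Example 1], with six generators on a directed ring, here with unit weights. Each cost is a quadratic plus an absolute-value term and is 1-strongly convex. Each output is restricted to an interval, and the lower and upper limits sum to 163 and 259 MW.

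On this ring, $\Delta=1$ and $\pi=1_6$. The quantity $\|L^Th\|_1$ is the total variation of $h$ around the ring, so $\delta=4$ and $B=12$ is admissible. For every total load strictly between 163 and 259 MW, Theorem 2 with the variable gains gives the exact dispatch for all $t\ge206$, from every admissible initial state. If the quadratic terms are deleted, the problem falls outside the assumptions of [1], and Theorem 1 still gives exact convergence in fixed time.

**Example 2:** Let $n=1$, $\Omega_i=\mathbb R$ and $\sum_id_i=0$. Define
$$
\chi(\mu)=\int_0^\mu e^{-1/s^2}ds,\qquad f_i(x)=\int_0^x\chi^{-1}(s)\,ds.
$$
The function $\chi$ is an increasing 1-Lipschitz bijection of $\mathbb R$. Hence $f_i$ is 1-strongly convex, and the cost and feasibility assumptions of [1, Theorem 1] hold. The unique KKT pair is $(0,0)$.

The averaged dual gradient is $\chi$, which vanishes at zero to infinite order. The dual problem therefore satisfies no Polyak–Łojasiewicz inequality. For any $a,b>0$, the usual fixed-time flow
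$$
\dot\mu=-\mathrm{sign}(\mu)\big(|\chi(\mu)|^a+|\chi(\mu)|^b\big)
$$
has a locally Lipschitz right-hand side and never reaches zero from a nonzero state. On the ring of Example 1, Theorem 2 again gives $x(t)=0$ for all $t\ge206$.

## V. Conclusion

This paper has shown that nonsmooth convex resource allocation with general local constraints can be solved exactly in fixed time on every strongly connected digraph, provided that a KKT pair exists. The algorithm tracks network averages exactly and then follows a convex gradient curve at a speed bounded away from zero. Strong convexity is not needed for convergence, although it greatly improves the bound. Further questions include settling-time bounds and gains that are both polynomial in the dimension for general convex costs, and extensions to switching digraphs and sampled communication.
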